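# The logarithmic conditioning of rare event prediction beyond the tabular setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a relative perturbation bound for committors, mean first passage times and other value functions of Markov chains on general state spaces. Classical theory allows a model error of size $\delta$ in the energy norm to be amplified by a condition number $\kappa$, which for rare events can be exponentially large. We show that a *local* error causes relative error only $O(\delta\log\kappa)$, and that this is sharp. For multiplicative errors that preserve detailed balance, locality is not needed. Two consequences follow. First, for reversible chains with known sampling weights, we bound both the approximation and the estimation error of least-squares temporal difference learning with $n$ local features. Relative estimation error $\varepsilon$ is reached with $n^{1+o(1)}\varepsilon^{-2}\log^2\kappa$ transitions. Second, for reversible local dynamics on $N$ spins, one passively observed trajectory of polynomial length determines *all* mean first passage times, and all committors above $e^{-N}$, to relative accuracy. Without detailed balance, a single committor can require $e^{\Omega(\sqrt N)}$ transitions.

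## 1 Introduction

The most consequential behavior of a stochastic system is often behavior that it almost never shows. A forecast of such an event rests on an approximate model, fitted to data or projected onto a finite basis. The errors in that model are usually far larger than the probability being forecast.

Cheng and Weare (2024) showed that the forecast can be accurate nonetheless. For local chains on $n$ states, the least-squares temporal difference (LSTD) estimator has relative asymptotic variance $O(n^3)$, even when the event is exponentially rare. Systems in applications, however, have continuous or exponentially large state spaces. Cheng and Weare therefore proposed finding perturbation bounds that hold in continuous spaces and control approximation as well as estimation error. The underlying question is this: *which model errors leave a rare event prediction accurate when the states cannot be tabulated?* We show that locality or detailed balance reduces the classical condition number to its logarithm.

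Let $X_t$ be a Markov chain on a standard Borel space, with kernel $P$ and invariant distribution $\pi$. For a set $D$ and a reward $R\ge0$, the value function is
$$u(x)=\mathbf E_x\Big[\sum_{t=0}^{T}R(X_t)\Big],\qquad T=\min\{t\ge0:X_t\notin D\}.$$
The choice $R=\mathbf 1_D$ gives the mean first passage time. The indicator of a subset of $D^{\rm c}$ gives a committor.

### 1.1 The Bellman equation and its perturbations

Fix a lag time $\tau$, and set $Sf(x)=\mathbf E_x[f(X_\tau);T>\tau]$ and $A=I-S$. On $D$,
$$Au=b,\qquad b(x)=\mathbf E_x\Big[\sum_{t<\tau\wedge T}R(X_t)+R(X_T)\mathbf 1_{\{T\le\tau\}}\Big].$$
We work in $L^2=L^2(D,\pi)$, with the Dirichlet form $\mathcal E(f)=\langle f,Af\rangle$. We assume throughout that $b\in L^2$ and that the timescale $t_*=\sup_f\|f\|^2/\mathcal E(f)$ is finite. Then $A^{-1}=\sum_{t\ge0}S^t$ preserves positivity.

An approximate model replaces the Bellman equation by
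$$(A-E)\tilde u=\tilde b. \tag{1}$$
We say that $E$ has **size** $\delta$ if $|\langle h,Ef\rangle|\le\delta\sqrt{\mathcal E(h)\mathcal E(f)}$ for all $h,f$.

Errors are measured under an initial distribution $\nu=a\pi$ with $a\in L^2$ and $\nu(u)>0$. On a finite space, $\nu$ may be a point mass. Let $g=(A^*)^{-1}a$ be the corresponding occupation density, and define
$$\kappa=\frac{\sqrt{\mathcal E(g)\mathcal E(u)}}{\nu(u)},\qquad L=\max\{2,\log\kappa\}.$$
Since $\mathcal E(u)=\langle u,b\rangle$, $\mathcal E(g)=\langle g,a\rangle$ and $\nu(u)=\langle a,u\rangle=\langle g,b\rangle$, we have
$$\kappa\le\frac{t_*\|a\|\|b\|}{\nu(u)},\qquad \kappa^2\le\sup\frac ug\,\sup\frac gu. \tag{2}$$
Thus $L$ is at most logarithmic in the timescale and in the inverse probability of the event.

### 1.2 Our contributions

When $\tilde b=b$, the identity $\nu(\tilde u-u)=\langle g,E\tilde u\rangle$ gives the classical bound
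$$\frac{|\nu(\tilde u-u)|}{\nu(u)}\le\frac{\delta}{1-\delta}\,\kappa .$$
For a small committor, $\kappa$ is typically at least of order $1/\nu(u)$, and the bound demands an exponentially accurate model.

Our main results, Theorems 1 and 2, replace $\kappa$ by $\log\kappa$. Theorem 1 applies to any chain and to any local perturbation, which need not be a Markov kernel. Theorem 2 applies to multiplicative perturbations within the class of reversible chains. Section 3 shows that the logarithm is sharp and that neither hypothesis can be dropped.

Theorem 3 applies the bound to LSTD with features. Theorem 4 treats a single time series in a space of $2^N$ states, where detailed balance separates polynomial from stretched exponential data requirements.

### 1.3 Related work

Relative perturbation bounds for finite chains were developed by O'Cinneide (1993) and Thiede et al. (2015). Like the variance bound of Cheng and Weare (2024), they add up contributions over the states and so grow with their number. Strahan and Gingrich (2026) compute rare event sensitivities numerically.

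Approximation errors of temporal difference methods and Markov state models are studied by Tsitsiklis and Van Roy (1997) and Sarich et al. (2010) in $L^2$ norms, which do not resolve exponentially small values. Aristoff et al. (2026) remove the bias of Markov state models given infinite, suitably weighted data. Lee et al. (2026) prove relative error bounds for umbrella sampling of stationary averages. We know of no earlier bound for value functions that is logarithmic in the condition number.

Our proof is an exponentially weighted energy estimate in the tradition of Combes and Thomas (1973) and Agmon (1982). Building the weight from the ratio of two positive supersolutions is an idea from the theory of optimal Hardy inequalities (Devyver et al., 2014). Coulhon and Sikora (2008) use the Phragmén–Lindelöf principle for off-diagonal estimates. Our notion of size is the one used for spectral approximation of directed graphs (Cohen et al., 2017). Theorem 2 is related in spirit to the polylogarithmic localization of electrical flows (Schild et al., 2018).

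Detailed balance is already exploited in practical rare event estimation (Trendelkamp-Schroer and Noé, 2016). It is also known that spin systems can be learned without mixing (Bresler et al., 2018; Jayakumar et al., 2024). What Theorem 4 adds is that polynomial parameter accuracy controls events on exponential timescales under detailed balance, and can fail to do so without it.

### 1.4 Notation

Inner products and single integrals are over $D$ with respect to $\pi$. We write $\Gamma(dx,dy)=\pi(dx)S(x,dy)$ for the flux on $D\times D$, and $f_x=f(x)$, $\nabla f=f_x-f_y$. The constant $K$ may change from line to line. It depends only on the constants named in the theorem at hand.

## 2 An upper bound for relative error

Suppose that $\langle h,Ef\rangle=\iint h_xf_y\,E(dx,dy)$ for bounded $h,f$, where $E(dx,dy)$ is a finite signed measure. We say that $E$ has **reach** $H\ge1$ if this measure is concentrated on pairs with
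$$u(y)\le Hu(x)\quad\text{and}\quad g(x)\le Hg(y).$$
Reach can be checked without knowing $u$ or $g$. On a finite space, for instance, any pair with $S(x,y),S(y,x)\ge c$ qualifies with $H=c^{-2}$, because $u\ge Su$ and $g\ge S^*g$.

**Theorem 1.** *Let $E=\sum_kE_k$ be a finite sum, where $E_k$ has size $\delta_k$ and reach $H_k$. Suppose that $\sum_kH_k\delta_k\le\delta$, that $|\tilde b-b|\le\delta b$, and that $\delta L\le1/32$. Then (1) has a unique solution, and*
$$\frac{\nu(|\tilde u-u|)}{\nu(u)}\le200\,\delta L .$$

**Theorem 2.** *Let $\tau=1$. Let $P$ be reversible with respect to $\pi$, and $\tilde P$ with respect to a finite measure $\tilde\pi$. Suppose that $\tilde\pi$ lies between $(1\pm\delta)\pi$ and that, off the diagonal, $\tilde\pi(dx)\tilde P(x,dy)$ lies between $(1\pm\delta)\pi(dx)P(x,dy)$. If $\delta L\le1/4$, the value function $\tilde u$ of $\tilde P$ satisfies*
$$\frac{\nu(|\tilde u-u|)}{\nu(u)}\le33\,\delta L .$$

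The constants are absolute. There is no assumption on dimension, smoothness, or the number and depth of metastable states. For example, consider two Metropolis chains with the same symmetric proposal and energies that differ by at most $\delta$. By Theorem 2, their committors and mean first passage times agree to relative error $O(\delta L)$.

The idea of the proof is to reweight $\pi$ by $(g/u)^\theta$. At $\theta=0$, the operator $A$ is coercive, but the norm does not see relative errors. At $\theta=1$, the norm sees relative errors, but $A$ is only guaranteed to be nonnegative. In between, convexity preserves a fraction $1-\theta$ of the coercivity, while the norm loses a factor $\kappa^{1-\theta}$. We take $1-\theta=1/L$. The *strict* convexity supplies an extra term, which lets us transfer the size bound on $E$ to the weighted norm by analytic continuation. Details are in Appendix A.

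## 3 Examples

In these examples, $\tau=1$ and $\nu$ is a point mass.

**The logarithm is sharp.** Let $D=\{1,\dots,n\}$ with $n\ge2$. From $x\in D$, step to each of $x\pm1$ with probability $1/4$, and otherwise jump to $0$. Complete the chain reversibly, with $\pi$ constant on $D$. Let $u(1)$ be the probability of leaving $D$ at $n+1$. Then $u(1)\le2^{-n}$. Neighboring values of $u$, and of $g$, differ by a factor of at most $4$, so (2) gives $L\le n\log4$.

Now change the step probabilities to $(1+\delta)/4$. The perturbation $E=\delta S$ has size $\delta$ and reach $4$, and it is also of the type in Theorem 2. Every successful path has at least $n$ steps, so
$$\tilde u(1)/u(1)\ge(1+\delta)^n\ge1+\delta L/2 .$$

**Effect of locality.** In the same chain, add a transition from $1$ to $n$ with probability $\delta/2$, taken from the jump to $0$. This perturbation has size $\delta$, but $\tilde u(1)/u(1)\ge2^n\delta/8$. Size alone does not give relative accuracy.

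**Effect of detailed balance.** Take the simple random walk on the cycle $\{0,\dots,2n\}$, with $D=\{1,\dots,2n-1\}$. The probability of exiting at $2n$ is $u(n)=1/2$, and $\kappa\le\sqrt{2n}$. Step probabilities $(1\pm1/n)/2$ preserve $\pi$ and change each flux by a relative amount $1/n$. Yet they give $\tilde u(n)\ge1/(1+e^{-2})$. So Theorem 2 fails for irreversible $\tilde P$. Moreover, distinguishing these two chains takes order $n^2$ transitions, although $\pi$ is known.

## 4 Rare event assumptions and upper bounds

From now on, the lag time is absorbed into $P$, so $\tau=1$.

### 4.1 Short trajectories with features

Partition $D$ into *interior* cells $C_1,\dots,C_m$ of positive measure, with $m\ge2$, and let $\pi_i=\pi(\cdot\mid C_i)$. Partition $D^{\rm c}$ into finitely many *exterior* cells $C_j$. Each exterior cell is treated as a single point, with $\pi_j$ the unit mass there. The reward equals a constant $R_j\ge0$ on each cell and is not identically zero.

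We observe $M$ independent transitions $(X_0^\ell,X_1^\ell)$ with $X_0^\ell\sim\mu$, where $\mu$ is equivalent to $\pi$ restricted to $D$. The first three assumptions are cell versions of those of Cheng and Weare (2024), with an undirected graph.

**Assumption 1 (Lower bound on $\mu$).** For each interior $i$, $\mu\ge(\alpha/m)\pi_i$.

Fix $c\in(0,1)$. Join distinct interior cells $i$ and $j$ if $P(x,\cdot)\ge c\pi_j$ on $C_i$ and $P(x,\cdot)\ge c\pi_i$ on $C_j$. Join an interior $i$ to an exterior $j$ if the first of these conditions holds. Let $d(i,j)$ be the length of a shortest path whose intermediate cells are interior.

**Assumption 2 (Connected minorizing graph).** The maximum of $d(i,j)$ over interior $i$ and all $j$ is finite. We call it $\mathrm{diam}$.

**Assumption 3 (Sub-Gaussian tails).** For interior $i$, $x\in C_i$ and all $j$, $\;P(x,\cdot\cap C_j)\le Ce^{-\beta d(i,j)^2}\pi_j$.

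Let $V=\bigoplus_iV_i$, where $V_i$ is a space of functions on $C_i$ containing the constants. Let $\Pi$ be the orthogonal projection onto $V$.

**Assumption 4 (Features).** Every $f\in V_i$ satisfies $\sup f^2\le p\,\pi_i(f^2)$. For some $\eta\le1/2$, every $f$ supported on a single cell $C_j$ satisfies $\|(I-\Pi)Pf\|_{L^2(\pi_i)}\le\eta\|f\|_{L^2(\pi_j)}$ for all interior $i$.

We put $n=mp$, which bounds $\dim V$. The tabular case has $p=1$ and $\eta=0$. In a continuous space, one should think of cells as wide as one step of the chain. For transition densities that are smooth on that scale, indicators of subcells of relative width $h$ give $\eta=O(h)$.

For reversible $P$, we use LSTD on the weighted data together with its time reversal, a symmetrization also used by Wu et al. (2017). Let $w=d\pi/d\mu$. Let $\hat w$ be any weights, possibly data dependent, that after a constant rescaling satisfy $|\hat w/w-1|\le\zeta\le1/2$. Put $\omega=1/2$ on $D$ and $\omega=1$ off $D$. The estimator $\tilde u$ minimizes
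$$\sum_{\ell=1}^M\hat w(X_0^\ell)\Big[\tfrac12\omega(X_1^\ell)\big(f(X_1^\ell)-f(X_0^\ell)\big)^2-R(X_0^\ell)f(X_0^\ell)\Big] \tag{3}$$
over $f\in V$, extended by $R$ outside $D$.

**Theorem 3.** *Suppose Assumptions 1–4 hold. There is a constant $K$, depending only on $\alpha,c,C,\beta$, with the following properties. Write $\eta'=\eta\, e^{K\sqrt{\log(1/\eta)}}$, with $\eta'=0$ if $\eta=0$.*

*(a) For any $P$, if $K\eta'\,\mathrm{diam}\le1$, the infinite data LSTD solution $\bar u=\Pi(b+S\bar u)$ satisfies $\pi_i(|\bar u-u|)\le K\eta'\,\mathrm{diam}\cdot\pi_i(u)$ on every interior cell.*

*(b) Let $P$ be reversible, let $\gamma\in(0,1/2]$, and set*
$$\sigma^2=\frac{n\log(2n/\gamma)}M,\qquad\delta=\eta'+\zeta+\sigma+\sigma^2e^{K\sqrt{\log(M/\gamma)}}.$$
*Let $L_i$ be the value of $L$ for $\nu=\pi_i$. Then $L_i\le K\,\mathrm{diam}$. With probability at least $1-\gamma$, for all rewards and all $i$ with $K\delta L_i\le1$, the minimizer of (3) is unique and*
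$$\pi_i(|\tilde u-u|)\le K\delta L_i\,\pi_i(u).$$

The proof is in Appendix B. At fixed confidence, relative estimation error $\varepsilon$ is reached with $M=n^{1+o(1)}L_i^2/\varepsilon^2$. This is nearly linear in $n$ when $L_i$ is polylogarithmic. For a tabular chain on a $d$-dimensional cubic grid, it is at most $n^{1+2/d+o(1)}/\varepsilon^2$. For $d\ge2$ this improves on $n^3$, at the price of assuming reversibility and known weights. The last example in Section 3 shows that known weights alone do not give a nearly linear bound.

### 4.2 A single trajectory

Assumption 1 requires data from the rare parts of the state space. We now remove that requirement for a class of high-dimensional systems.

Let $\mathcal P(N,k,c)$ be the following class of chains on $\{0,1\}^N$. At each step, a uniformly chosen site $i$ flips with probability $f_i(x)\in[c,1-c]$. Each $f_i$ depends on at most $k$ coordinates, which need not be known. The class includes Glauber dynamics of ferromagnets and spin glasses with bounded degree and bounded interactions. Their mean first passage times can be exponential in $N$.

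**Theorem 4.** *(a) Let $P\in\mathcal P(N,k,c)$ be reversible, with $N\ge4k$, and let $\varepsilon,\gamma\in(0,1/2]$. Observe one trajectory, from an arbitrary state, of length*
$$M\ge K N^5\varepsilon^{-2}\log\frac N{\varepsilon\gamma},\qquad K=K(k,c).$$
*Let $\tilde P$ maximize the likelihood over the reversible members of the class. With probability at least $1-\gamma$,*
$$|\tilde u(x)-u(x)|\le\varepsilon\,u(x)$$
*simultaneously for all proper subsets $D$, all rewards $R\ge0$, and all $x\in D$ with $u(x)\ge e^{-N}\max R$. This includes every mean first passage time.*

*(b) There are constants $k,c,c'>0$ with the following property. For all large $N$, there are $P_0,P_1\in\mathcal P(N,k,c)$ whose rows differ by at most $e^{-c'\sqrt N}$ in total variation, and a committor value that equals $1/2$ under $P_0$ and exceeds $0.9$ under $P_1$. Hence relative error $1/4$ with probability $2/3$ requires $e^{c'\sqrt N}/3$ observed transitions, even with adaptively chosen restarts.*

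The trajectory in (a) need not approach the events being predicted, and it may never leave one metastable state. The flip probabilities can be learned to polynomial accuracy with or without detailed balance. The two cases differ only in conditioning. The proof is in Appendix C.

## 5 Conclusions and future work

Under local model errors, or multiplicative errors that preserve detailed balance, the relative condition number of rare event prediction is at most logarithmic in the classical one. This holds on general state spaces, and it covers projection error, sampling error and parameter error.

Several questions remain. We do not claim that the factor $L_i^2$ in Section 4.1 or the exponents in Theorem 4 are optimal. Theorem 4(a) concerns data, not the cost of computing $\tilde u$. Finally, a version of Theorem 2 for dynamics that are reversible only up to a momentum flip would cover underdamped molecular dynamics.

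## Appendix A. Proofs of Theorems 1 and 2

We prove a slightly more general statement, which Appendix B will need. Let $B\in L^2$ satisfy $B\ge b$, and put $v=A^{-1}B$ and $J=\langle a,v\rangle=\langle g,B\rangle$. In this appendix, $\kappa$, $L$ and reach are defined with $v$ in place of $u$. The theorems correspond to $B=b$.

Fix $s\in(0,1/2]$ and put $\theta=1-s$. Assume for now that $v$ and $g$ are bounded above and away from zero. Define
$$r=\tfrac12\log(g/v),\qquad\Delta=r_x-r_y,\qquad\mathcal Q(\phi)=\langle e^{\theta r}\phi,\,A(e^{-\theta r}\phi)\rangle .$$

**Lemma 1.** *(a) For real $\phi\in L^2$, $\;\int(a/g+B/v)\phi^2\le4\mathcal Q(\phi)$.*

*(b) If $E$ has size $\delta$ and reach $H$, then for real $\phi,\chi\in L^2$,*
$$|\langle e^{\theta r}\chi,E(e^{-\theta r}\phi)\rangle|\le\lambda\sqrt{\mathcal Q(\chi)\mathcal Q(\phi)} \tag{4}$$
*with $\lambda=16H\delta/s$.*

*(c) Inequality (4) holds with $\lambda=2\delta/s$ if $\Gamma$ is symmetric and*
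$$|\langle h,Ef\rangle|\le\delta\Big[\tfrac12\iint|\nabla h\nabla f|\,d\Gamma+\int(1-S1)|hf|\Big]. \tag{5}$$

*Proof.* (a) Extend $\mathcal E$ and $\mathcal Q$ to complex $F$ by adding their values on the real and imaginary parts. If $\vartheta$ is the angle between $F_x$ and $F_y$, then
$$\mathcal Q(F)=\|F\|^2-\iint e^{\theta\Delta}\cos\vartheta\,|F_xF_y|\,d\Gamma .$$
We express $\|F\|^2$ in two ways. First, $\|F\|^2=\mathcal E(|F|)+\iint|F_xF_y|\,d\Gamma$. Second, integrate
$$e^{\Delta}|F_xF_y|\le\frac{v_y}{2v_x}|F_x|^2+\frac{g_x}{2g_y}|F_y|^2$$
and use $Sv=v-B$ and $S^*g=g-a$. This gives
$$\|F\|^2\ge\tfrac12\int\Big(\frac ag+\frac Bv\Big)|F|^2+\iint e^\Delta|F_xF_y|\,d\Gamma .$$
Combining the two with weights $s$ and $\theta$,
$$\mathcal Q(F)\ge s\,\mathcal E(|F|)+\frac\theta2\int\Big(\frac ag+\frac Bv\Big)|F|^2+\iint W|F_xF_y|\,d\Gamma, \tag{6}$$
where $W=s+\theta e^\Delta-e^{\theta\Delta}\cos\vartheta$. By convexity $W\ge0$, which proves (a).

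(b) For real $\phi$ we have $\cos\vartheta=\pm1$, and for $\xi\in\mathbb R$,
$$\mathcal E(e^{i\xi r}\phi)=\mathcal E(|\phi|)+\iint(1-\cos\vartheta\cos\xi\Delta)|\phi_x\phi_y|\,d\Gamma .$$
We claim that $1-\cos\vartheta\cos\xi\Delta\le2(1+|\xi|)^2W/s$. If $\cos\vartheta=-1$, this follows from $W\ge s$.

If $\cos\vartheta=1$, convexity gives $e^{\theta\Delta}\le2se^{\Delta/2}+(1-2s)e^\Delta$. Rearranged, this is the refined Young inequality of Kittaneh and Manasrah (2010), and it yields
$$W\ge s(1-e^{\Delta/2})^2\ge s\Big(\frac{|\Delta|}{2+|\Delta|}\Big)^2 .$$
The claim follows because $1-\cos\xi\Delta=2\sin^2(\xi\Delta/2)$ and $(2+|\Delta|)|\sin(\xi\Delta/2)|\le(1+|\xi|)|\Delta|$. With (6), we obtain
$$\mathcal E(e^{i\xi r}\phi)\le\frac{4(1+\xi^2)}s\,\mathcal Q(\phi). \tag{7}$$

By density, take $\phi$ and $\chi$ bounded. Consider the entire function
$$\Phi(z)=\iint e^{z\Delta}\chi_x\phi_y\,E(dx,dy).$$
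The measure is concentrated on $\{\Delta\le\log H\}$, so $\Phi(z)H^{-z}(1+z)^{-2}$ is bounded on $\operatorname{Re}z\ge0$. A bilinear form on a real Hilbert space keeps its norm under complexification. Hence the size bound and (7) give
$$|\Phi(i\xi)|\le\frac{4\delta}s\,|1+i\xi|^2\sqrt{\mathcal Q(\chi)\mathcal Q(\phi)} .$$
By the Phragmén–Lindelöf principle, a bounded analytic function on a closed half plane is bounded by its supremum on the boundary. Evaluating at $z=\theta$ gives (4).

(c) Put $h=e^{\theta r}\chi$, $f=e^{-\theta r}\phi$ and $F=\phi+i\chi$. Then
$$\nabla h\nabla f=\nabla\chi\nabla\phi-(\cosh\theta\Delta-1)\operatorname{Im}(F_xF_y)-\sinh\theta\Delta\,\operatorname{Im}(F_x\bar F_y).$$
We have $|\nabla\chi\nabla\phi|\le\frac12(\nabla|F|)^2+(1-\cos\vartheta)|F_xF_y|$. By Cauchy–Schwarz, $|\sinh\theta\Delta\sin\vartheta|\le\cosh\theta\Delta-\cos\vartheta$. Also $|hf|\le|F|^2/2$. So the bracket in (5) is at most
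$$\tfrac12\mathcal E(|F|)+\iint(\cosh\theta\Delta-\cos\vartheta)|F_xF_y|\,d\Gamma .$$
By symmetry of $\Gamma$, we may replace $W$ in (6) by
$$\theta(\cosh\Delta-1)-(\cosh\theta\Delta-1)+(1-\cos\vartheta)\cosh\theta\Delta .$$
Since $\cosh\theta\Delta-1\le\theta^2(\cosh\Delta-1)$, this is at least $s(\cosh\theta\Delta-\cos\vartheta)$. The bracket is therefore at most $(\mathcal Q(\phi)+\mathcal Q(\chi))/s$. Replace $(\phi,\chi)$ by $(t\phi,\chi/t)$ and optimize over $t$. ∎

**Lemma 2.** *Let $E$ be as in Theorem 1, with $\lambda=16\delta/s$, or as in Lemma 1(c), with $\lambda=2\delta/s$. Suppose $\lambda<1$. Let $\tilde b=b+\psi B\in L^2$, where*
$$\langle f,\psi^2B\rangle\le\delta_0^2\langle f,B\rangle\quad\text{for } f=g\text{ and } f=v. \tag{8}$$
*Then, with no boundedness assumption on $v$ or $g$,*
$$\langle a,|\tilde u-u|\rangle\le\frac{2(\lambda+2\delta_0)}{1-\lambda}\,\kappa^sJ. \tag{9}$$

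*Proof.* Since $E$ has size $\delta<1$, the operator $A-E$ is coercive and hence invertible.

Suppose first that $v$ and $g$ are bounded above and away from zero. Put $\phi=e^{\theta r}(\tilde u-u)$, $\phi_0=e^{\theta r}u$ and $Z=J^\theta\mathcal E(v)^s$. Hölder's inequality and (8) give
$$\mathcal Q(\phi_0)=\int e^{2\theta r}ub\le\int g^\theta v^sB\le Z,\qquad\int g^\theta v^s\psi^2B\le\delta_0^2Z .$$
By Cauchy–Schwarz and Lemma 1(a), it follows that $|\langle e^{\theta r}\phi,\psi B\rangle|\le2\delta_0\sqrt{\mathcal Q(\phi)Z}$.

Test the equation $A(\tilde u-u)=Eu+E(\tilde u-u)+\psi B$ against $e^{\theta r}\phi$. By (4), summed over the pieces of $E$,
$$\mathcal Q(\phi)\le\lambda\,\mathcal Q(\phi)+(\lambda+2\delta_0)\sqrt{\mathcal Q(\phi)Z}.$$
Cauchy–Schwarz, Lemma 1(a) and Hölder's inequality also give
$$\langle a,|\tilde u-u|\rangle^2\le\int\frac ag\phi^2\int a\,v^\theta g^s\le4\mathcal Q(\phi)\,J^\theta\mathcal E(g)^s .$$
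These two inequalities prove (9).

In general, we may assume by truncation that $\psi$ is bounded. Put $v_j=(v\wedge j)+1/j$ and $g_j=(g\wedge j)+1/j$. Since $S1\le1$ and $S^*1\le1$, the functions $B_j=Av_j$ and $a_j=A^*g_j$ are nonnegative. They converge to $B$ and $a$ in $L^2$, and the reach conditions are preserved. Apply the bounded case to the sources $b_j=(b/B)B_j$ and $b_j+\psi B_j$, where $0/0=0$. Every quantity in (8) and (9) converges as $j\to\infty$. ∎

*Proof of Theorem 1.* Take $B=b$, $\delta_0=\delta$ and $s=1/L$. Then $\kappa^s\le e$ and $\lambda=16\delta L\le1/2$. The right side of (9) is at most $4e(16L+2)\delta J\le200\,\delta LJ$. ∎

*Proof of Theorem 2.* By reversibility,
$$\langle h,Af\rangle=\tfrac12\iint\nabla h\nabla f\,d\Gamma+\int(1-S1)hf .$$
This form involves only off-diagonal fluxes. Define $E$ so that $\langle h,(A-E)f\rangle$ is the corresponding form for $(\tilde\pi,\tilde P)$. Then (5) holds. The Bellman equation of $\tilde P$, multiplied by $d\tilde\pi/d\pi$, is (1) with $|\tilde b-b|\le\delta b$. Lemma 2 with $s=1/L$ gives the bound $4e(2L+2)\delta J\le33\,\delta LJ$. ∎

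## Appendix B. Proof of Theorem 3

Write $q_k=Ce^{-\beta k^2}$, taking $C\ge1$. Functions on $D$ are extended by zero. An interior cell has at most $1/c$ neighbors, and hence at most $c^{-k}$ cells at distance $k$. By invariance, $\pi(C_j)\ge c\,\pi(C_i)$ for adjacent interior cells.

**Step 1: an envelope.** Put $\rho=c^2/2$. On $C_i$, define
$$B=K_1\Big(R_i+\sum_{j\text{ exterior}}\rho^{d(i,j)}R_j\Big),$$
with the constant $K_1\ge1$ large enough that $B\ge b$.

For adjacent interior cells, $S\mathbf 1_{C_{i'}}\ge c\mathbf 1_{C_i}$. Since $A^{-1}S\le A^{-1}$, iteration gives $A^{-1}\mathbf 1_{C_i}\le c^{-d(i,i')}A^{-1}\mathbf 1_{C_{i'}}$ for all interior $i,i'$. Also $\sum_i(\rho/c)^{d(i,i')}\le2$. So for exterior $j$,
$$A^{-1}\sum_i\rho^{d(i,j)}\mathbf 1_{C_i}\le2A^{-1}\sum_{i'\text{ adjacent to }j}\mathbf 1_{C_{i'}}\le\frac2cA^{-1}P(\cdot,C_j).$$
Thus $v=A^{-1}B$ satisfies $u\le v\le Ku$.

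**Step 2: a Harnack inequality.** For adjacent interior cells, $\inf_{C_i}v\ge c\,\pi_j(v)$. Consequently $\pi_j(v)\le c^{-d(i,j)}\pi_i(v)$ for all interior $i,j$, and $\inf_{C_i}v\ge c^2\pi_i(v)$. Since $B$ is constant on cells, the equation $v=B+Sv$ and Assumption 3 give
$$\sup_{C_i}v\le\Big(1+\sum_kq_kc^{-2k}\Big)\pi_i(v).$$
The kernel of $S^*$ obeys the same bounds as that of $S$, with $c^2$ and $c^{-k}q_k$ in place of $c$ and $q_k$. So the argument also applies to $g$ when $\nu$ is one of the $\pi_i$.

Hence $v$ and $g$ vary by a factor of at most $K^{k+1}$ on the union of two interior cells at distance $k$. By (2), the values of $L$ for $u$ and for $v$ are both at most $K\,\mathrm{diam}$. In the reversible case,
$$\mathcal E(v)\le K\langle u,B\rangle=K\langle b,v\rangle\le K^2\mathcal E(u),$$
so the value of $L$ for $v$ is at most $KL_i$.

**Step 3: local forms.** For interior $i$ and any $j$, define
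$$|f|_{ij}^2=\iint(\nabla f)^2\,\pi_i(dx)\pi_j(dy),\qquad\mathcal N_{ij}(f)=\pi(C_i)|f|_{ij}^2 .$$
Note that $|f|_{ij}^2=\operatorname{Var}_{\pi_i}f+\operatorname{Var}_{\pi_j}f+(\pi_if-\pi_jf)^2$. In particular, $|\Pi f|_{ij}\le|f|_{ij}$.

Because $\mathcal E(f)=\frac12\mathbf E_\pi(f(X_1)-f(X_0))^2$, the sum of $\mathcal N_{ij}(f)$ over adjacent pairs is at most $2\mathcal E(f)/c$. The quantities $|f|_{ij}$ obey the triangle inequality along paths. Fix one shortest path for each pair at distance $k\ge1$. Each directed edge lies on at most $kc^{-k}$ of these paths, and the masses of interior cells along a path differ by a factor of at most $c^{-k}$. For $k=0$, use $|f|_{ii}\le2|f|_{ij}$ with $j$ adjacent to $i$. We conclude that
$$\sum_{d(i,j)=k}\mathcal N_{ij}(f)\le K^{k+1}\mathcal E(f).$$

Now suppose $E=\sum E_{ij}$, where $E_{ij}$ is a finite signed measure on $((C_i\cup C_j)\cap D)^2$ and
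$$|\langle h,E_{ij}f\rangle|\le\epsilon_{d(i,j)}\sqrt{\mathcal N_{ij}(h)\mathcal N_{ij}(f)}. \tag{10}$$
Suppose also that
$$\|\tilde b-b\|_{L^2(\pi_i)}\le\epsilon_0R_i+\sum_{j\text{ exterior}}\epsilon_{d(i,j)}R_j. \tag{11}$$
The terms of $E$ at distance $k$ together have size $K^{k+1}\epsilon_k$ and reach $K^{k+1}$. By Step 2, condition (8) holds with $\delta_0=K\sum_k\rho^{-k}\epsilon_k$. Lemma 2 therefore bounds the relative error on a cell by
$$L\sum_kK^{k+1}\epsilon_k, \tag{12}$$
whenever this quantity is at most $1$. Here $L$ is the value for $v$.

**Step 4: approximation.** The function $\bar u$ solves (1) with $E=(\Pi-I)S$ and $\tilde b=\Pi b$. Since $V_i$ contains the constants,
$$\langle h,(\Pi-I)Sf\rangle=\sum_{i,j}\int_{C_i}(h-\pi_ih)\,(\Pi-I)P\big[\mathbf 1_{C_j}(f-\pi_if)\big].$$
Assumptions 3 and 4 give (10) and (11) with $\epsilon_k=\min\{\eta,q_k\}$. Splitting the sum in (12) at $k=\sqrt{\log(1/\eta)/\beta}$ proves (a).

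**Step 5: estimation.** For $h,f\in V$, let $\hat{\mathcal E}_{ij}(h,f)$ be the sample average of
$$\hat w(X_0)\,\omega(X_1)\big(h(X_0)-h(X_1)\big)\big(f(X_0)-f(X_1)\big)\mathbf 1\{X_0\in C_i,X_1\in C_j\}.$$
Let $\mathcal E_{ij}$ be its expectation when $\hat w=w$. By reversibility, $\sum_{i,j}\mathcal E_{ij}(h,f)=\langle h,Af\rangle$.

Let $\tilde b\in V$ represent the linear functional on $V$ given by the sample average of $\hat w(X_0)h(X_0)[R(X_0)+R(X_1)\mathbf 1\{X_1\notin D\}]$. Define
$$\langle h,Ef\rangle=\langle h,(\Pi-I)Sf\rangle+\sum_{i,j}(\mathcal E_{ij}-\hat{\mathcal E}_{ij})(\Pi h,\Pi f).$$
A solution of (1) then lies in $V$ and satisfies the normal equations of (3). If $A-E$ is coercive, it is the unique minimizer.

Take $\hat w=w$ first, and let $k=d(i,j)$. For $f\in V$, Assumption 4 gives $(\nabla f)^2\le3p|f|^2_{ij}$ on $C_i\times C_j$. Assumption 1 gives $w\le m\pi(C_i)/\alpha$ on $C_i$. So each sample contributes a positive semidefinite form bounded by $(3n/\alpha)\mathcal N_{ij}$, with mean at most $q_k\mathcal N_{ij}$. These forms act on a space of dimension at most $2p$.

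We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Consider $M$ independent copies of a positive semidefinite matrix of order $d'$, with norm at most $\Lambda$ and with mean of norm at most $q$. With probability at least $1-2d'e^{-t}$, their average is within $\sqrt{2q\Lambda t/M}+2\Lambda t/(3M)$ of the mean.

A union bound over the at most $Km^2$ pairs now shows that, with probability $1-\gamma/4$, every $\mathcal E_{ij}-\hat{\mathcal E}_{ij}$ satisfies (10) with constant $K(\sqrt{q_k}\,\sigma+\sigma^2)$.

Choose $k_0=K\sqrt{\log(M/\gamma)}$ so that $\sum_{k>k_0}c^{-k}q_k\le\gamma/(2M)$. With probability $1-\gamma/2$, no sample jumps farther than $k_0$. For $k>k_0$, the constant then improves to $q_k\le\sqrt{q_k}\,\sigma$.

Since the summands are positive semidefinite, replacing $w$ by $\hat w$ changes each $\hat{\mathcal E}_{ij}$ by at most $\zeta$ times itself. Altogether, (10) holds with
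$$\epsilon_k=\min\{\eta,q_k\}+K\big(\zeta q_k+\sqrt{q_k}\,\sigma+\sigma^2\mathbf 1_{\{k\le k_0\}}\big).$$

For $h\in V_i$ and exterior $j$, the coefficient of $R_j$ in $\langle h,\tilde b\rangle$ is $\hat{\mathcal E}_{ij}(h,\mathbf 1_{C_i})$, which we have just controlled. The coefficient of $R_i$ is controlled in the same way by the form $\hat w(X_0)h(X_0)f(X_0)$ on $V_i$, with failure probability $\gamma/4$ in total. This gives (11). None of these events depends on $R$. Substituting into (12) proves (b). ∎

## Appendix C. Proof of Theorem 4

### C.1 Part (a)

**Likelihood.** We use the standard Hellinger argument for maximum likelihood. The reversible subclass is compact, so $\tilde P$ exists. Take a net of $\mathcal P(N,k,c)$ that approximates all flip probabilities to within $1/M$. Its log cardinality can be taken at most $KN\log(NM)$. The net point $P'$ nearest to $\tilde P$ has likelihood at least $e^{-1/c}$ times that of $P$.

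For a fixed net point $P'$, let
$$h^2(x)=1-\sum_y\sqrt{P(x,y)P'(x,y)}\ge\frac1{8N}\sum_i\big(f_i(x)-f_i'(x)\big)^2 .$$
The product $\prod_{t<M}e^{h^2(X_t)}\sqrt{P'/P}\,(X_t,X_{t+1})$ has mean at most one. Markov's inequality and a union bound show that, with probability $1-\gamma/2$, the nearest net point satisfies
$$\sum_{t<M}\sum_i(f_i-f_i')^2(X_t)\le KN^2\log(NM/\gamma).$$

**Coverage.** Fix a pattern on a set of at most $2k$ sites, and split time into blocks of $2N$ steps. Consider the event that each of these sites is selected exactly once in the first half of a block and takes its prescribed value, and that none is selected in the second half. Given the past, this event has probability at least $1/K$. By a Chernoff bound and a union bound, with probability $1-\gamma/2$ every such pattern is present at $M/K$ or more times.

Each $f_i-f_i'$ depends on at most $2k$ sites. Cauchy–Schwarz therefore gives
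$$\sum_i\|f_i-\tilde f_i\|_\infty\le K\sqrt{N^3\log(NM/\gamma)/M}=:\delta_1 .$$

**Conditioning.** Normalize $\tilde\pi$ to agree with $\pi$ at one state. Every other state can be reached from it by flipping each site at most once. Detailed balance then gives $|\log(\tilde\pi/\pi)|\le2\delta_1/c$. So the hypothesis of Theorem 2 holds with $\delta=K\delta_1$.

Detailed balance also gives $\pi_{\min}\ge(c/2)^N$. Every state is within $N$ flips of $D^{\rm c}$, so Cauchy–Schwarz along a path gives $t_*\le N^2/(c\pi_{\min})$. For $\nu$ the point mass at $x$, we have $\|a\|\le\pi_{\min}^{-1/2}$ and $\|b\|\le2\max R$. By (2), $L\le KN$. For the stated $M$, we get $33\delta L\le\varepsilon$. ∎

### C.2 Part (b)

We build a timer whose running time is concentrated to exponential relative precision, and then race two copies of it. Noise is suppressed by the multiplexing method of von Neumann (1956), with expanding wiring as in Pippenger (1985).

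**Construction.** Update each spin at rate one in continuous time. This does not change committors. An updated spin takes its *target* value with probability $1-\iota$, and the opposite value otherwise.

The spins form bundles. The source $Z_0$ has $m$ spins. The counter bundles $Y_j,Z_j$, for $1\le j\le q$, have $K_0m$ spins each. The constants $\iota\le1/400$ and $K_0\ge1$ are chosen below, and $m\to\infty$. All spins start at $0$.

Each spin is wired to a sample of $d$ spins, with $d$ odd, from its own bundle and from each bundle named in its rule below. A sample is *accurate* if its fraction of ones is within $0.01$ of that of the sampled bundle. We require that, in every configuration, at most a fraction $\iota$ of the samples that one bundle takes from a given bundle are inaccurate. Such a wiring exists for large $d=d(\iota)$. Indeed, the reading bundle, of size $m'$, is never smaller than the sampled one. By Hoeffding's inequality and a union bound, a random wiring between them fails with probability at most $4^{m'}(2e^{-d/5000})^{\iota m'}<1$.

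A sample *reads* $\sigma\in\{0,1\}$ if at least $90\%$ of it equals $\sigma$. The targets are as follows.

- A spin of $Y_j$ that reads $Z_{j-1}$ as $1$ and $Z_j$ as $\sigma$ has target $1-\sigma$.
- A spin of $Z_j$ that reads $Z_{j-1}$ as $0$ and $Y_j$ as $\sigma$ has target $\sigma$.
- In all other cases, and always in $Z_0$, the target is the majority of the spin's sample from its own bundle.

The *value* of a bundle is the last $\sigma$ held by at least $80\%$ of its spins. An accurate sample can read only this value. It does read it if at most $5\%$ of the bundle disagrees.

**One bundle.** Fix $\sigma$, and let $z(t)$ be the fraction of a bundle's spins that differ from $\sigma$. Then $dz=(\psi-z)\,dt+d\mathcal M$, where $\psi$ is the average probability of being set to $1-\sigma$. For a bundle of size $m'$, the martingale $\mathcal M$ has jumps $\pm1/m'$ at total rate at most $m'$.

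Call the bundle *quiet* on an interval if $|\int_{t'}^te^{-(t-s)}d\mathcal M_s|\le0.01$ for all $t'<t$ in it. This holds if $\mathcal M$ moves by at most $1/600$ from the start of each successive unit subinterval. By Bernstein's inequality for martingales, the bundle is quiet for time $t$ after any stopping time, except with probability $(t+1)e^{-\lambda m'}$. Here $\lambda>0$ is an absolute constant, independent of $\iota$.

Say that the bundle is *pulled* to $\sigma$ if every spin whose samples are all accurate has target $\sigma$. Then $\psi\le4\iota$. While the bundle is quiet and pulled to $\sigma$,
$$z(t)\le e^{-(t-t')}z(t')+0.02. \tag{13}$$
Starting from $z\le0.2$, it keeps $z\le0.22$, and has $z\le0.05$ from time $2$ onward. Starting from any state, it takes the value $\sigma$ within time $2$.

**The source.** After its value changes to $\sigma$, the source is quiet for time $e^{\lambda m/2}$, except with probability $2e^{-\lambda m/2}$. It is pulled to $\sigma$ whenever $z\le0.4$, so (13) applies throughout this period.

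We claim that it also reaches $z=0$ during this period. Start from any state with $z\le0.22$, and let $t_1=\log(1/\iota)$. Taking expectations in the equation for $z$ gives $\mathbf Ez(t_1)\le5\iota+o(1)$. So $z(t_1)\le12\iota$ with probability at least $1/2$. If $j\le12\iota m$ spins then disagree, the next $j$ updates of the source correct them all with probability at least
$$j!\,(\iota/m)^j\ge(12\iota^2/e)^{12\iota m}.$$
Fix $\iota$ so small that this is at least $e^{-\lambda m/8}$. These updates take at most unit time with probability at least $1/2$. Each trial of duration $t_1+1$ therefore succeeds with probability at least $e^{-\lambda m/8}/4$. Repeating the trial proves the claim, with total failure probability at most $3e^{-\lambda m/2}$.

Take $q=\lfloor\lambda m/4\rfloor$. With probability $1-o(1)$, each of the first $2^q$ changes of the source is followed by such a quiet period, containing a visit to the corresponding constant configuration.

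Let $\xi_1,\xi_2,\dots$ be the successive passage times of the source between its two constant configurations. They are independent and, by symmetry, identically distributed. The source dynamics is monotone, so the expected time to reach all ones is largest from all zeros. The Markov property then gives $\mathbf E\xi^2\le2(\mathbf E\xi)^2$. Also $\mathbf E\xi\le(2/\iota)^m$, because every unit of time ends in all ones with probability at least $(\iota/2)^m$.

**The counter.** Choose $K_0$ so large that, with probability $1-o(1)$, all counter bundles are quiet until time $2^{q+1}(2/\iota)^m$. We work on this event and on the event described for the source.

Call a counter bundle *excited* if its rule, applied to the true values of its inputs, calls for the opposite of its own value. A bundle that is not excited and has $z\le0.4$ is pulled to its own value. By (13), a bundle therefore keeps its value until it is next excited. If its inputs stay unexcited and keep their values, an excited bundle changes value within time $4$. Two units make its inputs readable, and two more change its value.

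Initially no bundle is excited. A rise of $Z_{j-1}$ excites only $Y_j$, whose change excites nothing. A fall of $Z_{j-1}$ excites only $Z_j$, whose change acts only on stage $j+1$. Each change of the source thus triggers at most $q$ changes, one at a time. They finish within time $4q$, inside the quiet period of the source.

It follows that $Z_j$ changes once for every two changes of $Z_{j-1}$. Let $\Theta$ be the first time at which $80\%$ of $Z_q$ equals $1$. Then $\Theta$ lies between changes $2^q$ and $2^q+1$ of the source, so
$$\xi_1+\dots+\xi_{2^q-1}\le\Theta\le\xi_1+\dots+\xi_{2^q+1}.$$
By Chebyshev's inequality, with probability $1-o(1)$ both sums lie in $2^q\,\mathbf E\xi\,(1\pm2^{-q/3})$. In particular, they fall within the quiet period of the counter.

**The race.** Let $P_0$ consist of two independent timers, and consider the probability that the first finishes before the second. This is a committor, and by symmetry it equals $1/2$.

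Obtain $P_1$ by multiplying all flip probabilities of the second timer by $1-2^{-q/4}$. This slows its clock by that factor. Since $2^{-q/4}\gg2^{-q/3}$, the committor becomes $1-o(1)$.

The system has $O(m^2)$ spins. Take $m$ of order $\sqrt N$ and pad with independent spins. Both chains then lie in $\mathcal P(N,3d+1,\iota/2)$, and their rows differ by at most $2^{-q/4}\le e^{-c'\sqrt N}$.

Finally, $M$ adaptively chosen transitions of the two chains can be coupled to agree except with probability $Me^{-c'\sqrt N}$. An estimate with relative error $1/4$ distinguishes the chains. Success probability $2/3$ under both therefore forces $Me^{-c'\sqrt N}\ge1/3$. ∎
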